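\documentclass[11pt,a4paper]{article}
\usepackage[top=60pt,bottom=60pt,left=78pt,right=78pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title{On the Persistent-Idle Policy in Heavy Traffic:\\ Chaotic Averaging, a Bessel Limit and the Exact Delay Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the \textit{Persistent-Idle} (PI) policy, a dispatcher keeps feeding one server until another runs out of work. PI is known to be stable at all subcritical loads, while its delay has been assessed by simulation. We determine its heavy-traffic behavior for any fixed number of heterogeneous servers. The model is in discrete time, with i.i.d.\ batches whose laws and second moments converge, bounded positive i.i.d.\ service capacities, and a mild aperiodicity condition.

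There is no state space collapse. With three or more servers, the queue lengths follow a chaotic flow on a simplex, and different orbits waste capacity at different rates. We prove that the queueing noise selects the uniform distribution on the simplex. As a result, the scaled total queue length converges to a Bessel process with drift, and its stationary law converges to a Gamma law. We obtain exact constants for the mean delay and the message rate, which batch splitting does not change. At critical load the system is null recurrent if the Bessel dimension is below two, and transient if it is above two. Finally, PI with a slowly growing reporting threshold is delay optimal within any budget of $\omega(\eps)$ messages and switches per slot, where $\eps$ is the spare capacity. Every delay-optimal policy that routes whole batches needs $\omega(\eps)$ switches.
\end{abstract}

{\small\textbf{\textit{Keywords---}} Load Balancing; Persistent-Idle; Heavy Traffic; Averaging Principle; Bessel Process}

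\section{Introduction}

The Persistent-Idle (PI) policy of Atar, Keslassy, Mendelson, Orda and Vargaftik \cite{PI1} routes jobs to $n$ parallel servers using idleness reports alone. The dispatcher picks an idle server when there is one, and otherwise stays with its previous choice. It needs neither queue lengths nor service rates. In \cite{PI2}, the same authors showed that PI and its variant PI-Split are stable at all subcritical loads under batch arrivals and random service capacities. In their simulations, the delay of PI is comparable to that of Join-the-Shortest-Queue (JSQ) until the load becomes high.

These results leave open how much delay PI costs and how few messages it uses. We answer both questions in the model of \cite{PI2}, with $n$ fixed, as the spare capacity $\eps$ tends to zero. Beyond that model, we assume only convergence of the batch law and its second moment, and an arithmetic condition that holds, for example, for Poisson batches. If $\sigma^2$ is the limiting variance of the net input per slot, the stationary queue lengths satisfy
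\[
\eps Q\Rightarrow Z_\infty D,\qquad \eps\,\E\sum_iQ_i\to\frac{\sigma^2}{2}+c .
\]
Here $D$ is uniform on the unit simplex, $Z_\infty$ is an independent Gamma variable of shape $1+2c/\sigma^2$, and $c>0$ is explicit. The term $\sigma^2/2$ is the value for a single pooled server, so $c$ is the price of PI. We also prove a diffusion limit and compute the message rate. At zero spare capacity we classify the chain, except in the borderline case $2c=\sigma^2$.

The results hold as well when servers report at a threshold $K$ rather than at zero, and $c\to0$ as $K\to\infty$. Hence optimal delay is attainable within any budget of $\omega(\eps)$ messages and switches per slot. For switches, we show that no policy that routes whole batches can do better.

Heavy-traffic analysis of load balancing with fixed $n$ usually rests on state space collapse, as for JSQ \cite{ES,HM}. The closest work on token-based policies is by Zhou, Tan and Shroff \cite{ZTS}, whose dispatcher routes at random when it holds no token. They prove that a logarithmic threshold is delay optimal and that, for identical servers, a constant one is not. The size of the loss is not determined there. For periodic sampling, Luo and Zubeldia \cite{LZ} obtain optimality with $\omega(\sqrt\eps)$ messages per slot. Mendelson and Xu \cite{MX} save messages in a different way, by having the dispatcher emulate the queues. Bessel limits are known for load balancing with many servers \cite{GW}. They also appear, together with an averaging principle, in the work of Coffman, Puhalskii and Reiman \cite{CPR} on polling systems, where the fast motion is periodic.

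The fast motion under PI is the \emph{switched arrival system} of Chase, Serrano and Ramadge \cite{CSR}, which is chaotic for $n\ge3$. Sch\"urmann and Hoffmann \cite{SH} found its absolutely continuous invariant measure and its Markov coding for all $n$. It also has many other invariant measures, which would give other values of $c$. Our main technical contribution is to show that the queueing system follows the absolutely continuous one, uniformly over initial states with a large backlog. Selection of an invariant measure by noise is a classical theme \cite{Kifer}, and our counting argument is in the spirit of the entropy approach to it \cite{CY}. We give a direct proof, since the noise here lives on a lattice, may be degenerate, and has only two moments.

Section \ref{sec:model} defines the model. Section \ref{sec:main} states and proves the results, and Section \ref{sec:ex} evaluates the constants in two examples. The Appendix proves an estimate for reflected random walks.

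\section{Model}\label{sec:model}

\T{Arrivals and service.} There are $n\ge2$ servers and one dispatcher. In slot $t\ge1$, a batch of $a(t)\in\mathbb Z_+$ jobs arrives and is routed. Server $i\in[n]$ can then complete $s_i(t)\in\{1,\dots,s_{\max}\}$ jobs. These $n+1$ sequences are i.i.d.\ and mutually independent. Put
\[
\mu_i=\E s_i(1),\qquad \mu=\sum_i\mu_i,\qquad p_i=\mu_i/\mu .
\]
The service laws are fixed. The batch law depends on a parameter $\eps\ge0$, with $\E a(1)=\mu-\eps$. Writing $a^0$ for a batch at $\eps=0$, we assume throughout:
\begin{itemize}
\item[(A1)] As $\eps\to0$, $a(1)\Rightarrow a^0$ and $\E a(1)^2\to\E(a^0)^2<\infty$.
\item[(A2)] $\PP(a^0=0)>0$, and for each $i$ the possible values of $a^0$ and $s_i(1)$ together have greatest common divisor one.
\end{itemize}
Only small $\eps$ is considered. Let $\sigma^2=\operatorname{Var}a^0+\sum_i\operatorname{Var}s_i(1)>0$.

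\T{Routing.} Fix an integer $K\ge0$. Let $Q_i(t)$ be the length of queue $i$ after slot $t$. Call server $i$ \emph{low} at time $t$ if $Q_i(t)\le K$, and let $I(t)$ be the set of low servers. The dispatcher keeps a pointer $L(t)\in[n]$.
\begin{itemize}
\item If $I(t-1)=\emptyset$, then $L(t)=L(t-1)$ and the batch goes to $L(t)$.
\item Otherwise $L(t)$ is drawn uniformly from $I(t-1)$. The batch is divided among the servers of $I(t-1)$ by a fixed rule, which may use $Q(t-1)$, $L(t)$, $a(t)$ and independent randomization.
\end{itemize}
PI is the case in which $K=0$ and the whole batch always goes to $L(t)$. Every PI-Split policy of \cite{PI2} is also included.

\T{Queue lengths and waste.} If server $i$ receives $a_i(t)$ jobs, then $Q_i(t)=[Q_i(t-1)+a_i(t)-s_i(t)]^+$, and it wastes $U_i(t)=[s_i(t)-Q_i(t-1)-a_i(t)]^+$ units of capacity. With $W=\sum_iQ_i$, $U=\sum_iU_i$ and $\zeta=a-\sum_is_i$, we have
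\begin{align}
W(t)-W(t-1)&=\zeta(t)+U(t),\label{eq:W}\\
W(t)^2-W(t-1)^2&=2W(t-1)\zeta(t)+2W(t-1)U(t)+(\zeta(t)+U(t))^2.\label{eq:W2}
\end{align}
We will use the following observation several times:
\begin{equation}\label{eq:dry}
\text{if }\min_iQ_i(t)\le j\text{ and }a(t+1)=\dots=a(t+j+1)=0,\text{ then }U(t+j+1)\ge1 .
\end{equation}

\T{Messages and switches.} A server that is low at time $t$ sends a token if it was not low at time $t-1$ or if it received jobs in slot $t$. For $K=0$ this is the rule of \cite{PI2}. Let $N(t)$ be the number of tokens sent in slot $t$, and let $S(t)=\one_{\{L(t)\ne L(t-1)\}}$ indicate a switch. We set $U_i(0)=N(0)=0$.

\T{Markov chain formulation.} The process $X=(Q,L)$ is a Markov chain. The state $o=(0,\dots,0,1)$ can be reached from every state, so $X$ has exactly one closed communicating class. Recurrence and transience refer to that class.

\T{Notation.} We write $|\cdot|$ for the $\ell^1$ norm, $\cS=\{x\in\mathbb R_+^n:|x|=1\}$ and $\cS_l=\{x\in\cS:x_l=0\}$. Integrals over these sets are with respect to the uniform probability measure. For $F:\mathbb R_+^n\times[n]\to\mathbb R$, let
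\[
\bar F(z)=\sum_lp_l\int_{\cS}F(zx,l)\,dx,\qquad z\ge0 .
\]
Constants $C$ may change from line to line. They do not depend on $\eps$ or on the initial state.

\section{Main results}\label{sec:main}

\subsection{Heavy-traffic results}

The constants come from a single server that receives all arrivals. Its queue is the reflected walk
\begin{equation}\label{eq:RRW}
\Lambda_i(t)=[\Lambda_i(t-1)+a(t)-s_i(t)]^+,
\end{equation}
which drifts to infinity. Take $\eps=0$ and let $M_i=\max_{t\ge0}\sum_{j=1}^t(s_i(j)-a(j))$. Let $O_i$ be independent of these sequences, with $\PP(O_i=j)=\PP(s_i(1)>j)/\mu_i$ for $j\ge0$. It represents the amount by which a draining queue undershoots $K$. Define
\[
u_i=\E[M_i+O_i-K]^+,\qquad g_i=\E\,\#\{t\ge0:\Lambda_i(t)\le K\}\quad\text{for }\Lambda_i(0)=[K-O_i]^+,
\]
and
\begin{equation}\label{eq:const}
b_i=(n-1)\mu_i(1-p_i),\qquad b=\sum_ib_i,\qquad c=\sum_ib_iu_i,\qquad \kappa=\PP(a^0>0)\sum_ib_ig_i .
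\end{equation}
These numbers are finite by \eqref{eq:chernoff} below, and they do not depend on the splitting rule. Each $M_i$ is unbounded and integrable. Hence $c>0$ for every $K$, and $c\to0$ as $K\to\infty$.

Let $B$ be a standard Brownian motion, and let $Z=\sqrt V$, where $V\ge0$ solves
\begin{equation}\label{eq:SDE}
dV=(\sigma^2+2c-2\sqrt V)\,dt+2\sigma\sqrt V\,dB .
\end{equation}
The drift is nonincreasing and the diffusion coefficient is $\frac12$-H\"older, so the Yamada--Watanabe argument \cite{YW} gives pathwise uniqueness, and hence uniqueness in law. Away from zero, $dZ=(c/Z-1)\,dt+\sigma\,dB$. Thus $Z/\sigma$ is a Bessel process of dimension $1+2c/\sigma^2$ with constant negative drift.

\begin{theorem}[Diffusion limit]\label{thm:diff}
Let $\eps\downarrow0$, and take any initial states with $\eps W(0)\to z\in[0,\infty)$. Then:\\
(i) $\eps W(\lfloor\cdot/\eps^2\rfloor)\Rightarrow Z$ in the Skorokhod space, where $Z(0)=z$.\\
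(ii) For every bounded continuous $F$ and every $t_0>0$,
\[
\max_{t\le t_0/\eps^2}\ \eps^2\Big|\sum_{j=1}^t\big(F(\eps Q(j),L(j))-\bar F(\eps W(j))\big)\Big|\to0\quad\text{in probability.}
\]
\end{theorem}

\begin{theorem}[Steady state]\label{thm:ss}
For all sufficiently small $\eps>0$, $X$ is positive recurrent. In steady state, as $\eps\downarrow0$:\\
(i) $\eps\,\E W\to\sigma^2/2+c$.\\
(ii) $(\eps Q,L)\Rightarrow(Z_\infty D,L_\infty)$. Here $Z_\infty$ is Gamma with shape $1+2c/\sigma^2$ and rate $2/\sigma^2$, $D$ is uniform on $\cS$, $\PP(L_\infty=l)=p_l$, and the three are independent.\\
(iii) $\E N/\eps\to\kappa/c$ and $\E S/\eps\to b/c$.
\end{theorem}

By Little's law, the mean delay is asymptotically $1+2c/\sigma^2$ times that of a pooled server. Parts (i) and (iii) also give an exact trade-off between delay and switching:
\[
\Big(\E W-\frac{\sigma^2}{2\eps}\Big)\,\E S\ \to\ (n-1)\sum_i\mu_i(1-p_i).
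\]
This limit depends only on the mean service rates. In particular, it does not depend on $K$.

\begin{corollary}[Optimal delay]\label{cor:opt}
(i) Let $r(\eps)/\eps\to\infty$. There are thresholds $K_\eps$, depending on $r$ and on the model, for which $\eps\E W\to\sigma^2/2$ and $\E N+\E S\le r(\eps)$ for all small $\eps$.\\
(ii) Consider any family of policies that send the whole batch of slot $t$ to some server $L(t)$, and for which $(Q,L,a,s)$ is jointly stationary. If $\eps\E W\to\sigma^2/2$, then $\E S/\eps\to\infty$.
\end{corollary}

\begin{theorem}[Critical load]\label{thm:crit}
Let $\eps=0$. Then $X$ is null recurrent if $2c<\sigma^2$, and transient if $2c>\sigma^2$.
\end{theorem}

\subsection{Overview}

As in \cite{PI1,PI2}, we sample the chain when the pointer may move:
\[
\tau_0=\min\{t\ge0:I(t)\ne\emptyset\},\qquad l_k=L(\tau_k+1),\qquad \tau_{k+1}=\min\{t>\tau_k:I(t)\not\subset\{l_k\}\}.
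\]
\emph{Round} $k$ consists of the $\Delta_k=\tau_{k+1}-\tau_k$ slots after $\tau_k$. When the total backlog $w$ is large, a typical round lasts order $w$ slots and wastes order one unit of capacity. This adds a drift of order $1/w$ to $W$, which is comparable to $\eps$ in heavy traffic. To find the drift, we need the frequency of the rounds at each server.

The fluid model does not determine this frequency. Take three unit-rate servers and one unit of fluid. At a switch, the queues hold $0$, $d$ and $1-d$ in some order, with $d\le1/2$. The round lasts $d$, and then $d$ is replaced by $\min(2d,1-2d)$. This is the tent map. Its fixed point $1/3$ gives three rounds per unit time, and the periodic orbit of $1/(2^h+1)$ gives more than $h$. Lebesgue-almost every orbit gives four, which is the value of $b$.

The next lemma shows that the stochastic system has the Lebesgue-typical frequencies already over $\log^2w$ rounds. For an initial state with $W(0)=w\ge2$, put
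\[
m=\lceil\log^2w\rceil,\qquad T_e=\min\{t:W(t)\notin(w/2,2w)\},\qquad T=\tau_m\wedge T_e .
\]
Below, $\Gamma$ stands for any of $U,N,S$, and $\kappa_U=c$, $\kappa_N=\kappa$, $\kappa_S=b$.

\begin{lemma}\label{lem:block}
We have $T\le3mw$ and $\E(\sum_{t=1}^T\Gamma(t))^2\le Cm^2$. Moreover, along any sequence of systems and initial states with $\eps\to0$ (where $\eps=0$ is allowed) and $w\to\infty$:\\
(a) $\PP(T<w)\to0$.\\
(b) If also $\eps m\to0$, then $\max_{t\le T}|W(t)/w-1|\to0$ in probability, and for bounded continuous $F$ the following limits hold in $L^1$:
\[
\frac{T}{mw}\to\frac1b,\qquad \frac1m\sum_{t=1}^T\Gamma(t)\to\frac{\kappa_\Gamma}b,\qquad \frac1{mw}\sum_{t=1}^TF\Big(\frac{Q(t)}w,L(t)\Big)\to\frac{\bar F(1)}b .
\]
\end{lemma}

We prove the lemma in Section \ref{sec:lemma}, after deriving the theorems. It is mostly used in the following form.

\begin{lemma}\label{lem:replace}
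Let $\psi$ and $F$ be bounded and continuous, and let
\[
\phi(t)=\psi(\eps W(t-1))\big(W(t-1)\Gamma(t)-\kappa_\Gamma\big)\quad\text{or}\quad\phi(t)=F(\eps Q(t),L(t))-\bar F(\eps W(t)).
\]
For each $\delta>0$ there is $R\ge4ns_{\max}$ such that, whenever $\eps\le1/R$ and $w\ge R$,
\begin{equation}\label{eq:replace}
\E\Big|\sum_{t=1}^T\phi(t)\Big|\le\delta\,\E\sum_{t=1}^T\big(1+\eps W(t-1)\big).
\end{equation}
\end{lemma}

\begin{proof}
Otherwise \eqref{eq:replace} fails along a sequence with $\eps\to0$ and $w\to\infty$. We may assume that $\eps w$ and $\eps m$ converge in $[0,\infty]$. By Lemma \ref{lem:block}, $\sum_{t\le T}|\phi(t)|$ has $L^2$ norm at most $Cmw$.

If $\eps w$ has a finite limit, then $\eps m\to0$. Part (b) shows that the left side of \eqref{eq:replace} is $o(mw)$, while $\E T\sim mw/b$. This is a contradiction.

If $\eps w\to\infty$, it suffices to show that $mw=o(\eps w\,\E T)$. When $\eps m\to0$, this follows from $\E T\sim mw/b$. Otherwise $1/\eps=O(m)$, and it follows from (a) and $m^2=o(w)$.
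\end{proof}

\T{Blocks.} Given $R$ as in Lemma \ref{lem:replace}, define $0=T_0<T_1<\cdots$ as follows. If $W(T_j)<R$, let $T_{j+1}=T_j+1$. Otherwise, let $T_{j+1}-T_j$ be the time $T$ of the chain restarted at $T_j$. We call $(T_j,T_{j+1}]$ a block. Since $W$ falls by at most $ns_{\max}$ per slot, the system can be empty only at the times $T_j$.

\subsection{The diffusion limit}

\begin{proof}[Proof of Theorem \ref{thm:diff}]
Fix $t_0$ and $H>z$, and let $\vartheta=\min\{t:\eps W(t)\ge H\}\wedge\lfloor t_0/\eps^2\rfloor$. By (A1),
\[
\E W(\vartheta)\le H/\eps+\E\max_{t\le t_0/\eps^2}a(t)=O(1/\eps).
\]
Hence \eqref{eq:W}, Wald's identity and \eqref{eq:dry} give, for each fixed $R$,
\begin{equation}\label{eq:small}
\E\sum_{t\le\vartheta}U(t)=O(1/\eps),\qquad \E\,\#\{t<\vartheta:W(t)<R\}=O(1/\eps).
\end{equation}

Let $\phi(t)$ be either $W(t-1)U(t)-c$ or the summand in part (ii). In both cases $\phi\ge-C$. A block that starts before $\vartheta$ has length at most $\ell=O(\eps^{-1}\log^2\eps)$, and $\eps W(t-1)\le2H$ in each of its slots. For $t$ in such a block, the lower bound on $\phi$ gives
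\[
\sum_{i\le T_j}\phi(i)-C\ell\ \le\ \sum_{i\le t}\phi(i)\ \le\ \sum_{i\le T_{j+1}}\phi(i)+C\ell .
\]
Apply \eqref{eq:replace} to the blocks with $W(T_j)\ge R$, and \eqref{eq:small} to the others. This yields
\[
\E\max_{t\le\vartheta}\Big|\sum_{i\le t}\phi(i)\Big|\le C\ell+\delta(1+2H)(t_0\eps^{-2}+\ell)+O(1/\eps).
\]
Since $\delta$ is arbitrary,
\begin{equation}\label{eq:transient}
\eps^2\,\E\max_{t\le\vartheta}\Big|\sum_{i\le t}\phi(i)\Big|\to0 .
\end{equation}
Summing \eqref{eq:W2} up to $\vartheta$ now shows that $\limsup\E(\eps W(\vartheta))^2\le z^2+Ct_0$, with $C$ independent of $H$. So $\eps W$ reaches $H$ by time $t_0/\eps^2$ with probability at most $(z^2+Ct_0)/H^2+o(1)$. Letting $H\to\infty$ proves (ii).

For (i), put $V^\eps(t)=(\eps W(\lfloor t/\eps^2\rfloor))^2$ and $B^\eps(t)=\eps\sum_{j\le t/\eps^2}(\zeta(j)+\eps)$. By (A1), the variables $\zeta(1)^2$ are uniformly integrable as $\eps\to0$. Therefore $B^\eps\Rightarrow\sigma B$ and $\eps^2\sum_{j\le t/\eps^2}\zeta(j)^2\to\sigma^2t$. By \eqref{eq:small} and the Cauchy--Schwarz inequality, the second limit is unchanged if $\zeta$ is replaced by $\zeta+U$. Thus \eqref{eq:W2} and \eqref{eq:transient} give
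\[
V^\eps(t)=z^2+\int_0^t\big(\sigma^2+2c-2\sqrt{V^\eps(y)}\big)\,dy+2\int_0^t\sqrt{V^\eps(y-)}\,dB^\eps(y)+o(1),
\]
where the error tends to zero in probability, uniformly on compact intervals.

Up to time $\eps^2\vartheta$ the integrands are bounded, and the largest jump of $B^\eps$ tends to zero in probability. By Aldous' criterion, $(V^\eps,B^\eps)$ is tight with continuous limit points. The martingales $B^\eps$ have expected quadratic variations that are bounded on compact intervals. For such integrators, joint convergence of integrand and integrator implies convergence of the stochastic integral \cite[Theorem 2.2]{KP}. The future increments of $B^\eps$ are independent of the past of the pair, and this property passes to the limit. Every limit point therefore solves \eqref{eq:SDE}, and uniqueness proves (i).
\end{proof}

\subsection{The steady state}

\begin{proof}[Proof of Theorem \ref{thm:ss}]
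Sum \eqref{eq:W2} up to $T$, and use \eqref{eq:replace} with $\phi(t)=W(t-1)U(t)-c$ and $\delta=1/2$. For small $\eps$ and all $w$ above a level that depends on $\eps$,
\[
\E W(T)^2-w^2\le\E\sum_{t=1}^T\big(C-\eps W(t-1)\big)\le-\frac\eps2\,\E\sum_{t=1}^TW(t-1).
\]
Iterating over blocks, the expected sum of $W$ until $W$ falls to that level is at most $2w^2/\eps$. There are finitely many states at or below the level. From each of them $\E W(1)^2<\infty$, and $o$ is reachable. Hence a cycle from $o$ to $o$ has finite expected length and finite expected sum of $W$. So $X$ is positive recurrent and $\E W<\infty$ in steady state.

From now on $X$ is stationary. An integrable difference of two identically distributed variables has mean zero. As in the drift method \cite{ES}, \eqref{eq:W} and \eqref{eq:W2} thus give
\begin{equation}\label{eq:balance}
\E U(1)=\eps,\qquad 2\eps\,\E W=\E(\zeta(1)+U(1))^2+2\,\E[W(0)U(1)] .
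\end{equation}
Since $U$ is bounded, $\E|(\zeta+U)^2-\zeta^2|\to0$. By \eqref{eq:dry}, $\PP(W<R)\le C_R\eps$.

A cycle from $o$ to $o$ is a union of blocks. Summing \eqref{eq:replace} over them and dividing by the mean cycle length gives, for each $\phi$ of Lemma \ref{lem:replace},
\[
|\E\phi(1)|\le\delta(1+\eps\E W)+C_R\eps .
\]
With $\delta=1/2$ and \eqref{eq:balance}, this shows that $\eps\E W$ is bounded. As $\delta$ is arbitrary, we conclude that
\begin{equation}\label{eq:stat}
\E\phi(1)\to0 .
\end{equation}
In particular $\E[W(0)U(1)]\to c$, and \eqref{eq:balance} gives (i).

For (ii) we use a transform argument, as in \cite{HM}. Let $Z_\infty$ be a subsequential limit of $\eps W$. Fix $\theta>0$ and let $f(y)=\int_0^yxe^{-\theta x}dx$. Expand the identity $\E f(\eps W(1))=\E f(\eps W(0))$ to second order. The remainder is at most $C\eps^2(\zeta+U)^2\min(1,\eps|\zeta+U|)$, which has mean $o(\eps^2)$. Dividing by $\eps^2$,
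\[
\E\Big[e^{-\theta\eps W(0)}\Big(-\eps W(0)+W(0)U(1)+\frac{\sigma^2}2\big(1-\theta\eps W(0)\big)\Big)\Big]\to0 .
\]
By \eqref{eq:stat}, we may replace $W(0)U(1)$ by $c$. So $\varphi(\theta)=\E e^{-\theta Z_\infty}$ satisfies
\[
(c+\sigma^2/2)\varphi(\theta)+(1+\sigma^2\theta/2)\varphi'(\theta)=0,\qquad\varphi(0)=1 .
\]
Hence $\varphi(\theta)=(1+\sigma^2\theta/2)^{-1-2c/\sigma^2}$. The second form of $\phi$ in \eqref{eq:stat} now gives $\E F(\eps Q,L)\to\E\bar F(Z_\infty)$, which is (ii).

For (iii), let $\eta>0$ and $\psi_\eta(y)=1/\max(y,\eta)$. Write
\[
\eps^{-1}\E\Gamma(1)=\E[\psi_\eta(\eps W(0))W(0)\Gamma(1)]+\eps^{-1}\E\big[\Gamma(1)[1-\eps W(0)/\eta]^+\big].
\]
By \eqref{eq:stat}, the first term tends to $\kappa_\Gamma\E\psi_\eta(Z_\infty)$. As $\eta\downarrow0$, this increases to $\kappa_\Gamma\E[1/Z_\infty]=\kappa_\Gamma/c$. Let $r_\Gamma(\eta)$ be the limit superior of the second term. We must show that $r_\Gamma(\eta)\to0$ as $\eta\downarrow0$.

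For $\Gamma=U$ this holds because the left side equals one. For $\Gamma=N,S$, note that $\Gamma(1)\le n$, and that $\Gamma(1)=0$ if $I(0)=I(1)=\emptyset$. Also $\PP(\eps a(1)>\eta)=O(\eps^2)$. By stationarity and \eqref{eq:dry} with $j=K$,
\begin{align*}
r_\Gamma(\eta)&\le2n\limsup\eps^{-1}\PP(I(0)\ne\emptyset,\ \eps W(0)\le2\eta)\\
&\le C\limsup\eps^{-1}\E[U(1);\,\eps W(0)\le2\eta]\le2C\,r_U(4\eta).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
In any stationary system, extended to negative times, \eqref{eq:W} gives $W(0)\ge W^*:=\sup_{t\ge0}\sum_{-t<j\le0}\zeta(j)$. By Kingman's theorem \cite[Section X.7]{Asm}, (A1) implies that $\eps W^*$ converges in law to an exponential variable $Z^*$ of mean $\sigma^2/2$, and that $\eps\E W^*\to\sigma^2/2$.

(i) Write $c(K)$ for $c$. By Theorem \ref{thm:ss}, there are $\eps_K\downarrow0$ such that, with threshold $K\ge1$ and $\eps\le\eps_K$, the chain is positive recurrent, $\eps\E W\le\sigma^2/2+c(K)+1/K$, and $\E N+\E S\le r(\eps)$. Take $K_\eps=K$ on $(\eps_{K+1},\eps_K]$, and recall that $c(K)\to0$.

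(ii) Here $\eps\E(W-W^*)\to0$, so $\eps W\Rightarrow Z^*$. Fix $j\ge0$ and let $h=\lfloor2^{-j}/\eps\rfloor$. The mean waste in slots $1,\dots,4h$ is $4h\eps=O(1)$. Hence, with probability tending to one, this waste is below $2h$ and $W$ stays within $h/2$ of $W(0)$ during these slots. If $W(0)\le2h$ and no switch occurs in these slots, then some server receives nothing and wastes at least $2h$. Therefore
\[
\PP(h<W\le2h)\le4h\,\PP\big(S(1)=1,\ h/2<W(1)\le4h\big)+o(1).
\]
Sum over finitely many $j$. For small $\eps$, each value of $W(1)$ is counted at most four times. Thus
\[
\liminf\E S/\eps\ge\frac1{16}\sum_{j\ge0}2^j\,\PP(2^{-j}<Z^*\le2^{1-j})=\infty .\qedhere
\]
\end{proof}

\subsection{Critical load}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
We use the power test functions of Lamperti \cite{Lam}. Fix $\gamma<1$ with $\gamma\ne0$. For large $y$ and $x\ge-ns_{\max}$,
\[
(y+x)^\gamma-y^\gamma=\gamma y^{\gamma-2}\Big[yx+\frac{\gamma-1}2x^2+O\big(x^2\min(1,|x|/y)\big)\Big].
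\]
Take $y=W(t-1)$ and $x=\zeta(t)+U(t)$, and sum over $t\le T$. Given the past, $\zeta(t)$ has mean zero and variance $\sigma^2$, and the error term has mean $o(1)$ as $w\to\infty$. By Cauchy--Schwarz, $\E\sum_{t\le T}(U^2+2|\zeta|U)=O(m\sqrt w)$. Lemma \ref{lem:block}(b) therefore gives, uniformly over initial states as $w\to\infty$,
\[
\E W(T)^\gamma-w^\gamma=\gamma w^{\gamma-2}\,\frac{mw}b\Big[c+\frac{(\gamma-1)\sigma^2}2+o(1)\Big].
\]
Choose $\gamma$ strictly between $0$ and $1-2c/\sigma^2$. The right side is then negative for large $w$. For large $R$, the sequence $W(T_j)^\gamma$, stopped when $W(T_j)<R$, is thus a nonnegative supermartingale.

If $2c>\sigma^2$, then $\gamma<0$. From $w>R$, the probability that the system ever empties is at most $(w/R)^\gamma<1$. Such states are reachable from $o$, since $\PP(\zeta(1)>0)>0$. So $X$ is transient.

If $2c<\sigma^2$, then $\gamma>0$. The supermartingale converges, so from any state $W(T_j)$ either falls below $R$ or stays bounded. It follows that almost surely some finite set is visited infinitely often, and then so is $o$. A stationary law would satisfy $\E U(1)=0$ by \eqref{eq:W}, which contradicts \eqref{eq:dry}. So $X$ is null recurrent.
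\end{proof}

\subsection{Proof of Lemma \ref{lem:block}}\label{sec:lemma}

Let $\cF_t$ contain everything up to the end of slot $t$. There are $\theta_0>0$ and $\beta<1$ such that $\E\exp(\theta_0(\sum_{i\in\mathcal V}s_i(1)-a(1)))\le\beta$ for all nonempty $\mathcal V\subsetneq[n]$ and all small $\eps$. Indeed, at $\eps=0$ the variable in the exponent has negative mean and is bounded above, and the expectation is continuous at $\eps=0$. Hence
\begin{equation}\label{eq:chernoff}
\PP\Big(\sum_{t=1}^h\Big(a(t)-\sum_{i\in\mathcal V}s_i(t)\Big)\le y\Big)\le e^{\theta_0y}\beta^h .
\end{equation}
Put $E=\{\tau_m<T_e\}$. We say that a limit holds \emph{on $E$} if the difference between its two sides, multiplied by $\one_E$, tends to zero in probability.

\T{Step 1: a single round.} During round $k$ the pointer equals $l_k$, and every batch after the first goes entirely to $l_k$. So does the first, if $|I(\tau_k)|=1$. Consequently,
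\begin{equation}\label{eq:length}
\Delta_k\le1+Q_i(\tau_k+1)\qquad\text{for every }i\ne l_k .
\end{equation}
Similarly $\tau_0\le w$. Each round contributes at most $2w$ slots before $T_e$, so $T\le3mw$.

A switch can occur only in the first slot of a round. For $\Gamma=U,N$, put $\Gamma^{(k)}=\sum_{\tau_k\le t<\tau_{k+1}}\Gamma(t)$, and note that $\Gamma(t)\le s_{\max}|I(t)|$. If $0<h<\Delta_k$, only $l_k$ can be low at time $\tau_k+h$. This requires $\sum_{t=\tau_k+2}^{\tau_k+h}(a(t)-s_{l_k}(t))\le K$. By \eqref{eq:chernoff} and Minkowski's inequality,
\begin{equation}\label{eq:tail}
\E\Big[\Big(\sum_{\tau_k+h\le t<\tau_{k+1}}\Gamma(t)\Big)^2\,\Big|\,\cF_{\tau_k}\Big]\le C\beta^h,\qquad h\ge0 .
\end{equation}
The case $h=0$ gives the second-moment bound of the lemma.

Let $v_l=\mu\mathbf e_l-(\mu_1,\dots,\mu_n)$, where $\mathbf e_l$ is the $l$th unit vector. This is the fluid velocity when the pointer is at $l$. Define the error
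\[
e_k=\frac1w\Big(1+\max_{0\le t\le\Delta_k}|Q(\tau_k+t)-Q(\tau_k)-tv_{l_k}|\Big).
\]
The deviation consists of centered arrival and service sums, a term of size $\eps t$, the waste, and a term of size at most $2a(\tau_k+1)$ due to splitting. On $\{\tau_k<T_e\}$, \eqref{eq:length} gives $\E[\Delta_k\mid\cF_{\tau_k}]\le Cw$. Doob's inequality and \eqref{eq:tail} yield
\begin{equation}\label{eq:fluid}
\E[e_k;\,\tau_k<T_e]\le C(w^{-1/2}+\eps),\qquad\text{so}\qquad\frac1m\sum_{k<m}e_k\to0\ \text{ on }E .
\end{equation}
Put $d_l(x)=\min_{i\ne l}x_i/\mu_i$. At time $\tau_{k+1}$ all queues are nonnegative, and some queue other than $l_k$ is at most $K$. Hence
\begin{equation}\label{eq:Delta}
|\Delta_k-d_{l_k}(Q(\tau_k))|\le Cwe_k .
\end{equation}

\T{Step 2: two queues are rarely short together.} Let $Y_k$ be the vector with coordinates $Q_i(\tau_k)-U_i(\tau_k)\ge-s_{\max}$. Then $Q(\tau_k)=Y_k^+$, and $Y$ is a Markov chain. Every state of $Y$ has a coordinate at most $K$. For $R\ge K$, call a state \emph{$R$-clear} if exactly one coordinate is at most $R$. We claim that, for each fixed $R$,
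\begin{equation}\label{eq:clear}
\E\,\#\{k\le m:\tau_k<T_e,\ Y_k\text{ is not $R$-clear}\}=o(m).
\end{equation}
Define
\[
f_j(R)=\limsup\frac1m\,\E\,\#\{k\le m:\tau_k<T_e,\text{ at least $j$ coordinates of $Y_k$ are at most $R$}\}.
\]
Since $w\to\infty$, $f_n\equiv0$. We show that $f_{j+1}\equiv0$ implies $f_j\equiv0$ for $2\le j<n$.

Fix a set $\mathcal V$ of $j$ servers, an integer $h$, and $R'>R$. Let $\mathcal E$ be the set of states with $y_i\le R$ for $i\in\mathcal V$ and $y_i>R'$ for $i\notin\mathcal V$. Start from a state of $\mathcal E$. Up to time $t'=(R'-K)/s_{\max}$, no server outside $\mathcal V$ is low, so all jobs go to $\mathcal V$. By \eqref{eq:chernoff}, the expected number of $t\le t'$ with $\sum_{i\in\mathcal V}Q_i(t)\le jR$ is at most a constant $C_R$. This constant does not depend on $h$ or $R'$.

The set $\mathcal V$ always contains a server other than $l_k$. So \eqref{eq:length} gives $\Delta_k\le1+R+\sum_{t\le\tau_k+1}a(t)$. By Wald's identity and induction, $\E\tau_h$ is bounded in terms of $R$ and $h$. Choose $R'$ so large that $\PP(\tau_h>t')\le1/h$. The expected number of $k<h$ with $Y_k\in\mathcal E$ is then at most $C_R+1$.

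For the original chain, cut $\{0,\dots,m\}$ into stretches of $h$ indices. Apply this bound at the first visit to $\mathcal E$ in each stretch, and sum over $\mathcal V$. We obtain
\[
f_j(R)\le\binom nj\frac{C_R+1}h+f_{j+1}(R')=\binom nj\frac{C_R+1}h .
\]
Letting $h\to\infty$ completes the induction. The statement $f_2\equiv0$ is \eqref{eq:clear}.

\T{Step 3: column sums of the transition matrix.} Let $\cP$ be the transition matrix of $Y$. The \emph{label} of a state $y$ is $\omega(y)=(l,y_l)$, where $l$ is the first index with $y_l\le K$. Labels lie in the finite set $\Omega=[n]\times\{-s_{\max},\dots,K\}$. Put $\nu_i(x)=\PP(s_i(1)>K-x)$. Then $\nu_i(x)=1$ for $x>K$, and $\sum_{x\le K}\nu_i(x)=\mu_i$. Hence
\[
P\big((l,x),(j,x')\big)=\one_{\{j\ne l\}}\frac{\nu_j(x')}{\mu-\mu_l}
\]
is a stochastic matrix on $\Omega$.

We prove two bounds, in which the sum runs over the \emph{initial} state. First, there is $C_0\ge1$ such that
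\begin{equation}\label{eq:col1}
\sum_y\cP(y,y')\le C_0\qquad\text{for all }y' .
\end{equation}
Second, for each $\delta>0$ there is $R$ such that, for small $\eps$, all $\alpha\in\Omega$ and all $R$-clear $y'$,
\begin{equation}\label{eq:col2}
\sum_{y\ R\text{-clear},\ \omega(y)=\alpha}\cP(y,y')\le(1+\delta)P(\alpha,\omega(y')).
\end{equation}

Let $G_l(x,z)=\sum_{t\ge0}\PP(\Lambda_l(t)=z\mid\Lambda_l(0)=x)$. In the Appendix we show that, for $0\le x\le K$,
\begin{equation}\label{eq:green}
G_l(x,z)\le C,\qquad G_l(x,z)\to\frac1{\mu-\mu_l}\quad\text{as }(\eps,z)\to(0,\infty).
\end{equation}
For a server that starts at $x>K$ and receives nothing, consider the event
\[
D_i(x,t,z)=\Big\{x-\sum_{j<t}s_i(j)>K,\quad x-\sum_{j\le t}s_i(j)=z\Big\}.
\]
Given $t\ge1$, $z$ and the capacities, the equality determines $x$, and the inequality then reads $s_i(t)>K-z$. Therefore
\begin{equation}\label{eq:drain}
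\sum_{x>K}\PP(D_i(x,t,z))=\nu_i(z)\le1 .
\end{equation}

Suppose that $y$ has a single low server and has label $(l,x)$. Decomposing by the length of the round and using independence,
\[
\cP(y,y')\le\sum_{t\ge1}\PP\big(\Lambda_l(t)=(y_l')^+\mid\Lambda_l(0)=x^+\big)\prod_{i\ne l}\PP(D_i(y_i,t,y_i')).
\]
By \eqref{eq:drain}, the sum over all such $y$ is at most $G_l(x^+,(y_l')^+)\prod_{i\ne l}\nu_i(y_i')$. If $y'$ is $R$-clear with label $(j,x')$ and $j\ne l$, this equals $G_l(x^+,y_l')\nu_j(x')$, where $y_l'>R$. If $j=l$, the transition is impossible. So \eqref{eq:green} proves \eqref{eq:col2}. It also bounds the contribution of these $y$ to \eqref{eq:col1}.

Now suppose that the set $I$ of low servers of $y$ has at least two elements. The round then lasts at most $1+a(1)$ slots. Whatever the splitting rule,
\[
\cP(y,y')\le\sum_{t\ge1}\PP(a(1)\ge t-1)\prod_{i\notin I}\PP(D_i(y_i,t,y_i')).
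\]
By \eqref{eq:drain}, the sum over $(y_i)_{i\notin I}$ is at most $1+\mu$. There are finitely many choices of $I$ and $(y_i)_{i\in I}$, which proves \eqref{eq:col1}.

\T{Step 4: frequencies of labels.} Write $\omega_k=\omega(Y_k)$. For a word $\alpha=(\alpha_0,\dots,\alpha_h)$ over $\Omega$, let $\operatorname{fr}(\alpha)$ be its number of occurrences in $(\omega_0,\dots,\omega_m)$, divided by $m$. Fix such a word with $h\ge1$, and fix $\eta\in(0,1)$. Let $\mathcal B\subset\Omega^{m+1}$ be the set of label sequences with
\[
\Big|\sum_{k=h-1}^{m-1}\one_{\{(\omega_{k-h+1},\dots,\omega_k)=(\alpha_0,\dots,\alpha_{h-1})\}}\big(\one_{\{\omega_{k+1}=\alpha_h\}}-P(\alpha_{h-1},\alpha_h)\big)\Big|>2\eta m .
\]
Take $\delta\in(0,\eta)$, and take $R$ as in \eqref{eq:col2}. Let $\mathcal J$ be the set of $k<m$ for which $Y_k$ or $Y_{k+1}$ is not $R$-clear. By \eqref{eq:clear}, $\PP(E,\ |\mathcal J|>\delta m)\to0$.

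Fix a set $J$ with $|J|\le\delta m$ and a label sequence $(\omega_0',\dots,\omega_m')$. The point masses of $Y_0$ are at most one. Each transition multiplies the largest point mass by at most the corresponding column sum. By induction, \eqref{eq:col1} and \eqref{eq:col2} give, for every $y$,
\[
\PP\big(Y_m=y,\ \mathcal J=J,\ \omega_k=\omega_k'\text{ for all }k\le m\big)\le C_0^{|J|}(1+\delta)^m\prod_{k<m,\ k\notin J}P(\omega_k',\omega_{k+1}').
\]
On $E$, the state $Y_m$ takes at most $(3w)^n$ values.

Let $\PP_J$ be the law of an auxiliary chain on $\Omega$. It starts uniformly, moves by $P$ at the steps $k\notin J$, and jumps to a uniform label at the steps $k\in J$. Summing the last display gives
\[
\PP\big(E,\ \mathcal J=J,\ (\omega_k)\in\mathcal B\big)\le(3w)^n|\Omega|\,(C_0|\Omega|)^{\delta m}(1+\delta)^m\,\PP_J(\mathcal B).
\]
Under $\PP_J$, the terms with $k\notin J$ in the definition of $\mathcal B$ are martingale differences bounded by one. The other terms contribute at most $\eta m$. Azuma's inequality gives $\PP_J(\mathcal B)\le2e^{-\eta^2m/2}$. There are at most $(e/\delta)^{\delta m}$ sets $J$. If $\delta$ is small enough in terms of $\eta$, $C_0$ and $|\Omega|$, we conclude that
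\[
\PP\big(E,\ (\omega_k)\in\mathcal B\big)\le Cw^ne^{-\eta^2m/4}+o(1)\to0,
\]
because $m/\log w\to\infty$. Thus
\begin{equation}\label{eq:rec}
\operatorname{fr}(\alpha_0,\dots,\alpha_h)-\operatorname{fr}(\alpha_0,\dots,\alpha_{h-1})P(\alpha_{h-1},\alpha_h)\to0\quad\text{on }E .
\end{equation}

Under $P$, the server index is itself a Markov chain, with matrix $P_0(l,j)=\one_{\{j\ne l\}}\mu_j/(\mu-\mu_l)$. This chain is irreducible, and it is reversible with respect to $q_l=b_l/b$. Hence $P$ has the unique invariant law
\[
\pi(l,x)=q_l\,\nu_l(x)/\mu_l=q_l\,\PP(K-O_l=x).
\]
Summing \eqref{eq:rec} with $h=1$ over $\alpha_0$ shows that the one-letter frequencies are asymptotically invariant for $P$. They therefore tend to $\pi$ on $E$. By induction, every word frequency tends on $E$ to the probability of the word under the stationary $P$-chain.

When $Y_k$ is $K$-clear, the server in its label is $l_k$. By \eqref{eq:clear}, the word frequencies of $(l_k)$ thus tend on $E$ to those of a stationary $P_0$-chain, which we denote by $(\hat l_k)$.

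\T{Step 5: from labels to positions.} The facts about the deterministic flow in this step essentially go back to \cite{CSR,SH}. We include their proofs. Define the linear map
\[
A_lx=x-\frac{x_l}{\mu-\mu_l}\,v_l ,
\]
which runs a round at server $l$ backwards. It empties coordinate $l$ and gives the fraction $P_0(l,i)$ of its content to coordinate $i$. So $A_l$ is column stochastic and does not increase $\ell^1$ distances. Also $A_lv_l=0$ and $|A_lx-x|=2|x_l|$. With $\rho_k=Q(\tau_k)/W(\tau_k)$, it follows that
\begin{equation}\label{eq:back}
|\rho_k-A_{l_k}\rho_{k+1}|\le Ce_k\qquad\text{for }k<m,\text{ if $E$ occurs.}
\end{equation}

The map $(\xi,t)\mapsto\xi+tv_l$ is an affine bijection from $\{\xi\in\cS_l,\ 0\le t\le d_l(\xi)\}$ onto $\cS$. Its inverse is $x\mapsto(A_lx,x_l/(\mu-\mu_l))$. For $j\ne l$, $A_l$ maps $\cS_j$ bijectively onto $\cS_{l,j}=\{\xi\in\cS_l:d_l(\xi)=\xi_j/\mu_j\}$. A uniform point of $\cS_l$ is a vector of $n-1$ independent standard exponentials divided by their sum, and it is independent of that sum. Hence $\cS_{l,j}$ has measure $P_0(l,j)$ in $\cS_l$, and
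\[
q_l\int_{\cS_l}d_l(\xi)\,d\xi=\frac{q_l}{(n-1)(\mu-\mu_l)}=\frac{p_l}b .
\]
Let $F^*(\xi,l)=\int_0^{d_l(\xi)}F(\xi+tv_l,l)\,dt$. Since the bijection above has constant Jacobian,
\begin{equation}\label{eq:flow}
\sum_lq_l\int_{\cS_l}F^*(\xi,l)\,d\xi=\frac{\bar F(1)}b .
\end{equation}

Given $(\hat l_0,\dots,\hat l_h)$, let $\xi_h$ be uniform on $\cS_{\hat l_h}$, and put $\xi_0=A_{\hat l_0}\cdots A_{\hat l_{h-1}}\xi_h$. The uniform laws on the sets $\cS_{l,j}$, mixed with weights $P_0(l,j)$, form the uniform law on $\cS_l$. By induction on $h$, $\xi_0$ is uniform on $\cS_l$ given $\hat l_0=l$.

Next, every entry in row $n$ of $A_1A_2\cdots A_n$ is at least $p_1p_n$. Indeed, mass at $i<n$ stays there until $A_i$ moves a fraction at least $p_n$ to $n$, where it remains. Of the mass at $n$, a fraction at least $p_1$ is first moved to $1$. This product therefore contracts distances in $\cS$ by the factor $1-p_1p_n$. The word $(1,\dots,n)$ occurs infinitely often in $(\hat l_k)$, so
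\[
\chi_h:=\E\operatorname{diam}(A_{\hat l_0}\cdots A_{\hat l_{h-1}}\cS)\to0\qquad\text{as }h\to\infty .
\]

Let $\Psi:\cS\times[n]\to\mathbb R$ be $1$-Lipschitz in its first argument. Let $\Psi_h(j_0,\dots,j_h)$ be the mean of $\Psi(A_{j_0}\cdots A_{j_{h-1}}\xi,j_0)$ for $\xi$ uniform on $\cS_{j_h}$. If $E$ occurs and $k+h\le m$, iterating \eqref{eq:back} gives
\[
|\Psi(\rho_k,l_k)-\Psi_h(l_k,\dots,l_{k+h})|\le\operatorname{diam}(A_{l_k}\cdots A_{l_{k+h-1}}\cS)+C\sum_{j=k}^{k+h-1}e_j .
\]
Average over $k$. By Step 4 and \eqref{eq:fluid}, the average of the right side tends on $E$ to $\chi_h$, and the average of $\Psi_h$ tends on $E$ to $\E\Psi(\xi_0,\hat l_0)$. Letting $h\to\infty$, we obtain for every Lipschitz $\Psi$
\begin{equation}\label{eq:equi}
\frac1m\sum_{k<m}\Psi(\rho_k,l_k)\to\sum_lq_l\int_{\cS_l}\Psi(\xi,l)\,d\xi\qquad\text{on }E .
\end{equation}

\T{Step 6: time averages.} If $E$ occurs, \eqref{eq:Delta} gives
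\[
\frac T{mw}\ge\frac1m\sum_{k<m}\Big(\frac12d_{l_k}(\rho_k)-Ce_k\Big).
\]
By \eqref{eq:fluid} and \eqref{eq:equi}, the right side tends to $1/(2b)$ on $E$. So $\PP(E,\ T<w)\to0$. If $E$ fails and $T<w$, then $|W(T)-w|\ge w/2$. This has vanishing probability, because $\max_{t\le w}|\sum_{j\le t}\zeta(j)|$ and $\sum_{t\le T}U(t)$ have means $o(w)$. This proves (a).

From now on, assume $\eps m\to0$. Since $T\le3mw$,
\[
\E\max_{t\le T}|W(t)-w|\le C(\eps mw+\sqrt{mw}+m)=o(w).
\]
This is the first claim of (b), and it implies $\PP(E)\to1$. The three remaining quantities are bounded in $L^2$, so it suffices to prove convergence in probability.

Let $F$ be bounded and Lipschitz. If $E$ occurs and $k<m$, then \eqref{eq:Delta} and the definition of $e_k$ give
\[
\Big|\frac1w\sum_{t=\tau_k+1}^{\tau_{k+1}}F\Big(\frac{Q(t)}w,L(t)\Big)-F^*(\rho_k,l_k)\Big|\le Ce_k+C\Big|\frac{W(\tau_k)}w-1\Big| .
\]
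Average over $k<m$, and use $\tau_0\le w$, \eqref{eq:equi} and \eqref{eq:flow}. This proves the limit for $F$. Uniform approximation on $\{|x|\le2\}$ extends it to bounded continuous $F$. The choice $F=1$ gives the limit for $T$.

\T{Step 7: switches, waste and messages.} Round $k\ge1$ begins with a switch whenever $Y_k$ is $K$-clear. By \eqref{eq:clear}, $m^{-1}\sum_{t\le T}S(t)\to1=\kappa_S/b$.

Now let $\Gamma=U$ or $N$, and let $k\ge1$. Suppose that $Y_{k-1}$ and $Y_k$ are $R$-clear and that $\omega_k=(l,x)$. At time $\tau_k$, exactly one token is sent and $[-x]^+$ units are wasted. The next round lasts more than $(R-K)/s_{\max}$ slots. During it, queue $l$ follows \eqref{eq:RRW} from $x^+$.

If this round never ended and $\eps$ were zero, the mean of $U^{(k)}$ would be
\[
\gamma_U(l,x)=[-x]^++\E[M_l-x^+]^+=\E[M_l-x]^+ .
\]
In the same situation, let $g$ be the expected number of $t\ge0$ with $\Lambda_l(t)\le K$. A token is sent at each such time, except when $t\ge1$, $\Lambda_l(t-1)\le K$ and $a(t)=0$. The mean number of exceptions is $g\,\PP(a^0=0)$. So the mean of $N^{(k)}$ would be $\gamma_N(l,x)=g\,\PP(a^0>0)$.

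By \eqref{eq:tail} and \eqref{eq:chernoff}, the times from $\tau_k+h$ on contribute at most $C\beta^{h/2}$ to both the actual and the idealized means. The law of the first $h$ batches converges in total variation as $\eps\to0$. Given $\delta>0$, choose $h$ and then $R>K+hs_{\max}$. For small $\eps$ we obtain
\[
\big|\E[\Gamma^{(k)}\mid\cF_{\tau_k}]-\gamma_\Gamma(\omega_k)\big|\le\delta\qquad\text{whenever $Y_{k-1}$ and $Y_k$ are $R$-clear.}
\]
The other indices are negligible by \eqref{eq:clear} and \eqref{eq:tail}. The variables $\Gamma^{(k)}-\E[\Gamma^{(k)}\mid\cF_{\tau_k}]$ are martingale differences with bounded variances. Step 4 and \eqref{eq:const} therefore give
\[
\frac1m\sum_{k<m}\Gamma^{(k)}\to\sum_{\alpha\in\Omega}\pi(\alpha)\gamma_\Gamma(\alpha)=\frac{\kappa_\Gamma}b
\]
in probability. If $E$ occurs, $\sum_{t\le T}\Gamma(t)$ differs from $\sum_{k<m}\Gamma^{(k)}$ by the bounded term $\Gamma(\tau_m)$. This completes the proof. \qed

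\section{Examples}\label{sec:ex}

Both examples have Poisson batches. Recall that $1+2c/\sigma^2$ is the limiting ratio between the mean delay and that of a pooled server.

\T{Unit capacities.} Let $s_i\equiv1$ and $K=0$. Then $\sigma^2=n$ and $O_i=0$. The walk that defines $M_i$ rises by at most one per slot. Hence $\PP(M_i\ge j)=z^j$, where $z\in(0,1)$ solves $z=e^{-n(1-z)}$. The ratio is
\[
1+\frac{2(n-1)^2}n\,\frac z{1-z}.
\]
It is about $1.255$ for $n=2$, $1.169$ for $n=3$ and $1.0007$ for $n=10$. In this case PI is never exactly optimal, but its loss is exponentially small in $n$.

\T{Larger capacities.} Since $\E O_i=\E[s_i(s_i-1)]/(2\mu_i)$, for $K=0$ we always have
\[
2c\ge(n-1)\sum_i(1-p_i)\,\E[s_i(s_i-1)] .
\]
Let $s_i\equiv2$, so that $\sigma^2=2n$. The ratio is then at least $1+(n-1)^2/n$, for PI and for every PI-Split policy. For $n\ge3$, the critically loaded system is transient. Most of this loss comes from the partly used slot in which a queue empties.

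A threshold of $K=1$ removes that part, since then $u_i\le\E M_i$. We have $\E e^{(n/2)(2-a^0)}\le1$, so $\PP(M_i\ge j)\le e^{-nj/2}$. The ratio is therefore at most
\[
1+\frac{2(n-1)^2}{n(e^{n/2}-1)} .
\]
Here, reporting one job early turns a loss that is linear in $n$ into one that is exponentially small.

\section{Appendix}

\noindent\textbf{Proof of Equation \eqref{eq:green}.} This is a renewal theorem that holds uniformly in $\eps$. Let $\xi=a(1)-s_l(1)$. After a visit to $z$, the reflected walk is at least $z$ plus the sum of the subsequent steps. By \eqref{eq:chernoff}, the expected number of visits to $z$ is at most $1/(1-\beta)$. This proves the bound.

Now take any sequence with $\eps\to0$ and $z\to\infty$. Along a subsequence, $G_l(x,z+y)$ converges for every $y\in\mathbb Z$ to a bounded function $g(y)$. For $z'>K$,
\[
G_l(x,z')=\sum_{y\ge0}G_l(x,y)\,\PP(\xi=z'-y).
\]
The law of $\xi$ converges in total variation to that of $\xi^0=a^0-s_l(1)$. Hence $g(y)=\E g(y-\xi^0)$ on $\mathbb Z$. By (A2), the support of $\xi^0$ generates the group $\mathbb Z$. The Choquet--Deny theorem \cite{CD} states that a bounded solution of this equation is then constant.

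It remains to identify the constant. The walk starts at $x\le z$ and tends to infinity. So it crosses the level $z+\frac12$ upwards exactly once more than downwards. Both counts have finite mean, because $G_l$ is bounded. Therefore
\[
1=\sum_{0\le y\le z}G_l(x,y)\,\PP(\xi>z-y)-\sum_{y>z}G_l(x,y)\,\PP(\xi\le z-y).
\]
Since $\PP(|\xi|\ge j)\le C/j^2$, dominated convergence gives $1=g\,\E\xi^0=g\,(\mu-\mu_l)$. Every subsequential limit thus equals $1/(\mu-\mu_l)$. \qed

\end{document}
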